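# User Closeness in Distributed Wideband Sensing with Gaussian Matrices: A Sharp Threshold for Unsynchronized Users

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study how many secondary users are needed to identify $K$ occupied bands out of $N$ when each user takes $M$ compressive measurements and close-by users see correlated fading. We assume complex Gaussian signals and sensing matrices, a fixed SNR $\kappa/(1-\kappa)$, $K^{1+\epsilon}\le N\le K^{1/\epsilon}$, and $2\le M\le K^{1/2-\epsilon}$. The users form independent sites of $O(K/M)$ strongly correlated users, and $L$ is the effective size of a site. First, we prove that with known oscillator phases, $\Theta(K^2\log N/(M^2L))$ users are necessary and sufficient. Second, we prove that with unknown phases the benefit of closeness has a sharp threshold at $\lambda=\kappa^2M^2L/K=1$. For $\lambda\le1-\epsilon$, closeness saves at most a constant factor. For $\lambda\ge1+\epsilon$, it saves a factor of order $L$, as with known phases. Across the threshold, the required number of users falls from order $K^2\log N/M^2$ to order $K\log N$. The decoder achieving this drop is exhaustive. For $N\ge K^{2+\epsilon}$, a lower bound for low-degree polynomial tests gives evidence that the drop is computationally hard to achieve.**

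***Index Terms*—Cooperative spectrum sensing; distributed compressive sampling; correlated fading; phase synchronization.**

## I. Introduction

Compressive sampling lets a receiver find the occupied bands of a sparse wideband spectrum from few measurements. Practical receivers, however, have far fewer hardware branches than there are occupied bands. Khalfi, Elmaghbub and Hamdaoui [1] addressed this through cooperation among many secondary users (SUs). Since the number of SUs needed is large, they also proposed to exploit *user closeness*: nearby SUs receive similar signals, so their measurements can be stacked as if one larger receiver had taken them. They supported this proposal by simulation.

Three questions determine the value of this idea:

- *Imperfect closeness:* Nearby signals are correlated rather than equal. How many SUs does a given correlation pattern save?
- *Separate oscillators:* Each SU downconverts with its own oscillator and so adds its own unknown phase. Can the network still use closeness?
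- *Computation:* Can the saving be obtained efficiently?

We study these questions for Gaussian signals and sensing matrices, at fixed SNR and in the scaling regime (3) below. The main contributions are:

- For known phases and any correlation matrix $R$ with $\|R\|=O(K/M)$, recovery is possible exactly when $\|R\|_F^2$ reaches order $K^2\log N/M^2$. A simple quadratic statistic suffices (Theorem 1).
- For unknown phases and networks made of independent sites, closeness is worth either a constant factor or its full value. We locate the transition exactly, including for fixed $M\ge2$ and imperfect closeness (Theorems 2 and 3). This is our main result.
- Above the transition, and for $N\ge K^{2+\epsilon}$, low-degree polynomials cannot even detect that the measurements depend on the sensing matrices until the number of SUs reaches order $K^2\log N/M^2$ (Theorem 4).

Section II gives the model. Section III reviews earlier work. Section IV states and proves the theorems. Section V compares the resulting numbers of SUs, and Section VI concludes.

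## II. Wideband Spectrum Sensing Model

The occupied set $\Omega$ is a uniformly random $K$-subset of the $N$ bands. SU $j\in\{1,\dots,J\}$ sees faded amplitudes $x_j\in\mathbb C^K$ on these bands. The rows of $X=[x_1,\dots,x_J]$ are independent circular Gaussian vectors with $\mathbb E\,x_j(i)\overline{x_k(i)}=R_{jk}$ and $R_{jj}=1$.

The sensing matrices $\Psi_j\in\mathbb C^{M\times N}$ have independent $\mathcal{CN}(0,1)$ entries. Let $\psi_{j,i}$ be column $i$ of $\Psi_j$, and let $A_j$ consist of the columns in $\Omega$. SU $j$ reports
$$y_j=e^{\mathrm i\theta_j}\sqrt{\kappa/K}\,A_jx_j+\sqrt{1-\kappa}\,w_j,\tag{1}$$
with independent noise $w_j\sim\mathcal{CN}(0,I_M)$. The decoder knows $K,\kappa,R$ and all $\Psi_j,y_j$. The network is *locked* if all $\theta_j=0$. It is *free-running* if the $\theta_j$ are independent, uniform and unknown. Unlike [1], we use Gaussian rather than Bernoulli matrices, and equal average received powers.

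We measure closeness by
$$V=(|R_{jk}|^2)_{j,k},\qquad L=\|V\|,\qquad \lambda=\kappa^2M^2L/K,\tag{2}$$
where $\|\cdot\|$ is the operator norm. The matrix $V$ is positive semidefinite, $1\le L\le\|R\|$, and $L^2\le\|R\|_F^2\le JL$.

Throughout, $\kappa\in(0,1)$ and $\epsilon\in(0,1/2)$ are fixed, $K\to\infty$, and
$$K^{1+\epsilon}\le N\le K^{1/\epsilon},\qquad 2\le M\le K^{1/2-\epsilon},\qquad J\le K^3.\tag{3}$$

In a *site network*, $J=Bn$ and $R$ is block diagonal with $B$ identical $n\times n$ blocks, where
$$L\ge\epsilon n,\qquad n\le K/(\epsilon M).\tag{4}$$
The block is otherwise arbitrary. For example, the closeness model of [1] can be written as $x_j=\sqrt\varrho\,x+\sqrt{1-\varrho}\,\delta x_j$ within a site. With independent $\delta x_j$, it has $L=1+(n-1)\varrho^2$.

Positive constants $c,C$ depend only on $\kappa$ and $\epsilon$. Small auxiliary parameters are fixed before $K\to\infty$. The constant in an error term such as $C\eta$ does not depend on $\eta$, whereas exponential rates may. We write $(a)_q=a(a+1)\cdots(a+q-1)$.

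We use the following standard facts. For Hermitian $W$ and $z\sim\mathcal{CN}(0,I)$,
$$\mathbb P(|z^*Wz-\operatorname{tr}W|>u)\le2\exp\big(-c\min\{u^2/\|W\|_F^2,\ u/\|W\|\}\big).\tag{5}$$
Hence, for any $n$ users and $\beta\le1$, the event
$$\max_{j,k}|x_k^*x_j/K-R_{jk}|\le\beta\tag{6}$$
fails with probability at most $4n^2e^{-c\beta^2K}$. If $f$ is a 1-Lipschitz function of a circular Gaussian vector with covariance at most $2I$, then
$$\mathbb P(\pm(f-\mathbb Ef)\ge u)\le e^{-u^2/2}.\tag{7}$$
By Fano's inequality and (3), recovery with probability at least $1/3$ requires
$$I(\Omega;\Psi,y)\ge cK\log N.\tag{8}$$

Finally, put
$$\sigma_j^2=1-\kappa+\kappa\|x_j\|^2/K,\qquad \hat y_j=y_j/\sigma_j,\qquad v_j=\sqrt{\kappa/K}\,x_j/\sigma_j.$$
The $\hat y_j$ are standard Gaussian and independent of $(X,\theta)$. Given $(X,\theta,\hat y)$, Gaussian conditioning gives, independently over $j$,
$$g_j:=A_j^*y_j/\|y_j\|\sim\mathcal{CN}\big(e^{\mathrm i\theta_j}\|\hat y_j\|v_j,\ I-v_jv_j^*\big).\tag{9}$$

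## III. Cooperative Support Recovery: Current Results and Their Limitations

### A. Recovery from Few Measurements per User

Baron et al. [2] showed that a common support can be recovered from very few measurements per sensor as $J\to\infty$, and [1] adapted this approach to faded wideband sensing.

The closest quantitative results are due to Ramesh, Murthy and Tyagi. For independent signals, they proved that $\Theta((K^2/M^2)\log(K(N-K)))$ users are necessary and sufficient when $(\log K)^2\le M<K/2$ [3]. They extended the upper bound to deterministic signals with nonzero magnitudes bounded above and below, when $M$ is at least of order $\log N$ [4]. These results do not quantify a gain from correlation, and their upper bounds exclude fixed $M$.

### B. Recovery with Unknown Phases

Noncoherent sensors observing one common signal are considered in [5]. With $M=1$, identical signals and known support, a free-running site is a phase retrieval problem. Mondelli and Montanari [6] located its weak recovery threshold at $n=K$ in the limit of vanishing noise, which agrees with $\lambda=1$. Related thresholds for phase synchronization appear in [7]. Both works prove impossibility by second moments, as we do.

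For a single sparse signal, support recovery from phaseless data is studied in [8], and $K$-to-$K^2$ computational gaps in [9], [10]. Our problem has many sites with different signals, imperfect correlation within each site, and $M$ measurements sharing each phase.

Several proof ideas are borrowed. We condition on a small random sample, as in [11], and constrain the overlap with the true signal, as in [12]. We strengthen a second moment estimate by concentration, as in [13]. We also use Wang's Harnack inequality [14] and the low-degree method [15].

## IV. The Value of User Closeness

### A. Recovery with Known Phases

The statistic in [1] adds up the energies that individual SUs assign to a band. The following version also includes products between SUs.

**Algorithm 1: Correlation-weighted occupancy recovery**

1. Choose $W=R$ (locked networks only) or $W=I$ (any network).
2. For each band $i$, form $\gamma_i=(\psi_{j,i}^*y_j/\|y_j\|)_{j\le J}$ and $T_i=\gamma_i^*W\gamma_i-\operatorname{tr}W$.
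3. Return the $K$ bands with the largest $T_i$.

**Theorem 1.** *Assume (3).*

*(a) For any $R$, locked or free-running, recovery with probability at least $1/2$ requires $\|R\|_F^2\ge cK^2\log N/M^2$.*

*(b) If $\|R\|\le K/(\epsilon M)$ and $\|W\|_F^2\ge CK^2\log N/M^2$, then Algorithm 1 recovers $\Omega$ with probability tending to one.*

**Remark 1.** Taking $W=I$ shows that order $K^2\log N/M^2$ SUs suffice whether or not the phases are known, even for fixed $M\ge2$.

*Proof.* (a) Revealing the phases only helps, so assume the network is locked. Given $\Psi$ and $\Omega$, the stacked measurements have covariance $\Sigma\succeq(1-\kappa)I$, with blocks
$$\Sigma_{jk}=(1-\kappa)1_{j=k}I+\kappa R_{jk}A_jA_k^*/K.$$
Each entry of $A_jA_k^*/K$ has variance $1/K$. Compare with $\mathcal{CN}(0,I)$ and use $u-1-\log u\le(u-1)^2/u$ to get
$$I(\Omega;\Psi,y)\le\mathbb E[\operatorname{tr}(\Sigma-I)-\log\det\Sigma]\le\frac{\mathbb E\|\Sigma-I\|_F^2}{1-\kappa}=\frac{\kappa^2M^2\|R\|_F^2}{(1-\kappa)K}.$$
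Now apply (8).

(b) Put $s=\kappa M/K$ and $F=\|W\|_F^2\ge J$. Then $\|W\|\le\|R\|\le C/s$ and $s^2F\ge C_1\log N$, where $C_1$ is as large as we wish. Each estimate below fails with probability $O(N^{-2})$.

If $i\notin\Omega$, then $\gamma_i$ is standard Gaussian, and (5) gives $T_i\le0.01sF$.

Let $i\in\Omega$, let $\xi\sim\mathcal{CN}(0,R)$ hold its amplitudes, and put $d_j=\|\hat y_j\|/\sqrt M$. By (9), $\gamma_i=\mu+D'\omega$, where $\omega$ is an independent standard Gaussian vector, $D'$ is diagonal, and
$$\mu_j=\sqrt s\,e^{\mathrm i\theta_j}d_j\xi_j/\sigma_j,\qquad (D'_{jj})^2=1-\frac{s|\xi_j|^2}{M\sigma_j^2}.$$
For all $j$ we have $|\xi_j|^2,d_j^2\le C\log N$ and $\sigma_j=1+o(1)$. Put $\tilde\sigma_j^2=\sigma_j^2-\kappa|\xi_j|^2/K$ and $D=\operatorname{diag}(e^{\mathrm i\theta_j}d_j/\tilde\sigma_j)$. Then $D$ is independent of $\xi$, and
$$\|W^{1/2}(\mu-\sqrt sD\xi)\|^2\le C\|W\|sJ(\log N)^4/K^2=o(sF).$$

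Given $D$, the quadratic form $\|W^{1/2}D\xi\|^2$ has mean $(1+o(1))\sum_{j,k}|W_{jk}|^2d_jd_k$. The square root of this sum is convex in $d$ and $\|W\|^{1/2}$-Lipschitz in $\hat y$. Hölder's inequality gives $(\mathbb Ed_j)^2\ge M/(M+1)\ge2/3$. By Jensen's inequality and (7), the mean is therefore at least $0.66F$.

The form has operator norm $\|W^{1/2}DR^{1/2}\|^2\le C/s^2$. For $W=I$, this follows from the bound on $d_j$. For $W=R$, we use the matrix Chernoff bound [16]: a sum $Z$ of independent positive semidefinite $J\times J$ matrices of norm at most $a$ satisfies $\mathbb P(\|Z\|\ge u)\le J2^{-u/a}$ for $u\ge6\|\mathbb EZ\|$. Applied after truncating the $d_j$, it gives
$$\|R^{1/2}\operatorname{diag}(d)R^{1/2}\|\le C(\|R\|+\log^2N)\le C/s.$$
Thus (5) yields $\mu^*W\mu\ge0.64sF$.

Now condition on everything except $\omega$. The cross term $2\operatorname{Re}\mu^*WD'\omega$ is Gaussian with variance at most $2\|W\|\mu^*W\mu$, so its size is at most $0.01\mu^*W\mu$. By (5), $\|\xi\|^2\le1.01F$. Since $M\ge2$, the form $\omega^*D'WD'\omega$ has mean at least $\operatorname{tr}W-0.52sF$, and it deviates by at most $0.01sF$.

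Hence $T_i\ge0.1sF$. A union bound over the bands finishes the proof. ∎

### B. Unknown Phases: No Gain Below the Threshold

**Theorem 2.** *Assume (3). Let a free-running network satisfy $\max_j\sum_k|R_{jk}|\le L/\epsilon$ and $\lambda\le1-\epsilon$. Then recovery with probability at least $1/2$ requires*
$$J\ge cK^2\log N/M^2.$$

**Remark 2.** Every site network satisfies the row sum condition, but the theorem does not require sites.

The proof needs two lemmas, which we will use again above the threshold.

Let $Q$ be the law under which all entries of the matrices and measurements are independent $\mathcal{CN}(0,1)$. Given $X$ and $\theta$, the conjugated rows of $[A_j,y_j]$ are independent Gaussian vectors in $\mathbb C^{K+1}$ with covariance
$$I+\Gamma,\qquad\Gamma=ve^*+ev^*+b\,ee^*.$$
Here $e$ is the last basis vector, $v=e^{\mathrm i\theta_j}\sqrt{\kappa/K}\,x_j$, and $b=\sigma_j^2-1$.

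Let $\ell_{v,b}$ be the $Q$-density of $M$ such rows, averaged over one common uniform phase of $v$. Write $\ell_v=\ell_{v,0}$. In particular, $[A_j,\hat y_j]$ has density $\ell_{v_j}$ given $X$. Put $h(u)=-\log(1-u)$.

**Lemma 1.** *(a) If $\|v\|,\|v'\|<1$ and $r=v^*v'$, then $\mathbb E_Q\ell_v\ell_{v'}=F_M(|r|^2)$, where*
$$F_M(u)=\sum_{q\ge0}\big((M)_q/q!\big)^2u^q\ge1+M^2u.$$
*The coefficients of $F_M$ are at most those of $(1-u)^{-M^2}$.*

*In (b) and (c), let all vectors have squared norm at most $(1+\kappa)/2$.*

*(b) If $|b|,|b'|\le c$, then $\log\mathbb E_Q\ell_{v,b}\ell_{v',b'}\le M^2h(|r|^2)+CM|bb'|$.*

*(c) For each $\delta>0$ there is $t_0>0$ with the following property. Put $r_{aa'}=u_a^*u_{a'}$. If $M|r_{01}|,M|r_{02}|\le t_0$, then*
$$\log\mathbb E_Q\ell_{u_0}\ell_{u_1}\ell_{u_2}\le(1+\delta)M^2\big(|r_{01}|^2+|r_{02}|^2+h(|r_{12}|^2)\big).$$

*Proof.* Fix the phases. The $Q$-mean of a product of one-row densities is $1/\Delta$, where
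$$\Delta=\prod_a\det(I+\Gamma_a)\,\det\Big(I-\sum_a\Gamma_a(I+\Gamma_a)^{-1}\Big)=\det\big(I-(1_{a\ne a'}\Gamma_{a'})_{a,a'}\big),$$
provided that $I-\sum_a\Gamma_a(I+\Gamma_a)^{-1}$ is positive definite.

For two factors, this proviso follows from $\|\Gamma_a\|<1$, and $\Delta=|1-r|^2-bb'$. Averaging $|1-r|^{-2M}$ over the phase of $r$ gives $F_M(|r|^2)$ by Parseval's identity. The coefficient bound follows from $(M+q)^2\le(M^2+q)(1+q)$. This proves (a). Part (b) follows because $|1-r|\ge c$.

For three factors, write $\Gamma_a=[u_a,e][e,u_a]^*$. This gives $\Delta=\det(I_3-HD)$, where $H=(1_{a\ne a'}r_{aa'})$ and $D=(1_{a\ne a'})$. In particular,
$$\Delta=|1-r_{12}|^2+O(t_0/M).\tag{10}$$
So $\Delta$ stays positive as $u_1,u_2$ are scaled up from zero, and the proviso holds by continuity.

Suppose first that $M|r_{12}|\le t_1$, where $t_0\le t_1$ and $t_1$ is small. The phase averages of $\operatorname{tr}(HD)$ and $\operatorname{tr}((HD)^2)$ vanish, and that of $(\operatorname{tr}HD)^2$ is $2\sum_{a<a'}|r_{aa'}|^2$. Expanding $-M\log\Delta$ shows that $\Delta^{-M}$ has average
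$$1+M^2\sum_{a<a'}|r_{aa'}|^2+O(M^3\|H\|^3).$$
This gives (c) for a suitable $t_1=t_1(\delta)$.

If instead $M|r_{12}|>t_1$, then (10) and (a) bound the logarithm by $M^2h(|r_{12}|^2)+Ct_0$. Choose $t_0$ with $Ct_0\le\delta t_1^2$. ∎

Call $X$ *$\beta$-typical* if it satisfies (6) and, for every $j$,
$$\sum_i|x_j(i)|^2\,1\{|x_j(i)|>\log K\}\le\beta K.$$
For fixed $\beta$, this has probability tending to one.

**Lemma 2.** *Fix $\epsilon_1>0$, on which constants may also depend. Consider $n\le K^3$ users with $\max_j\sum_k|R_{jk}|\le L/\epsilon$, and let $0<p\kappa^2L\le(1-\epsilon_1)K$. For every sufficiently small fixed $\beta>0$ and every $\beta$-typical $X$,*
$$\mathbb E\Big[1\{X'\text{ is }\beta\text{-typical}\}\exp\Big(p\sum_jh(\kappa^2|\zeta_j|^2)\Big)\Big]\le2e^{Cpn/K}.$$
*Here $X'$ is a fresh fading matrix and $\zeta_j=x_j^*x_j'/K$.*

*Proof.* Small overlaps $\zeta_j$ contribute a Gaussian integral. Large overlaps contribute more, and we offset the excess using the bound on $\|x'_j\|$.

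*Step 1: A trace inequality.* Let $\varphi(u)=u-\log(1+u)$. For $t_j\ge0$ and $Z(t)=R^{1/2}\operatorname{diag}(t)R^{1/2}$, we claim that
$$\operatorname{tr}\varphi(Z(t))\le L^{-1}\sum_j\varphi(Lt_j).\tag{11}$$
Let $H_a(u)$ equal $u^2/2$ for $u\le a$, and $au-a^2/2$ otherwise. Put $t'_j=\min(t_j,a/L)$. Since $H_a$ is $a$-Lipschitz and $Z(t)\succeq Z(t')$,
$$\operatorname{tr}H_a(Z(t))\le\tfrac12t'^{\mathsf T}Vt'+a\sum_j(t_j-t_j')\le L^{-1}\sum_jH_a(Lt_j).$$
Now (11) follows from $\varphi=\int_0^\infty2(1+a)^{-3}H_a\,da$.

*Step 2: Locating the large overlaps.* Choose $\eta$ small, and then $\beta$ small in terms of $\eta$. For typical $X'$, we have $u_j:=\kappa^2|\zeta_j|^2\le\kappa$.

Take a uniformly random set $\mathcal I$ of $\lceil\sqrt K\rceil$ rows. Let $\hat\zeta_j$ be the average of $\overline{x_j(i)}x'_j(i)$ over $\mathcal I$, with a term replaced by zero if either factor exceeds $\log K$ in modulus. Put $\hat u_j=\min(\kappa,\kappa^2|\hat\zeta_j|^2)$.

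For each typical $X'$, the truncation bias is $O(\sqrt\beta)$. By Hoeffding's inequality [17], with probability at least $1/2$ over $\mathcal I$,
$$|\hat u_j-u_j|\le C\sqrt\beta\quad\text{for all }j.$$
At the cost of a factor 2, we may therefore fix $\mathcal I$ and restrict the expectation to this event.

Set $s_j=\hat u_j/(1-\hat u_j)$ if $\hat u_j\ge\eta$, and $s_j=0$ otherwise. The $s_j$ are bounded and depend only on the rows in $\mathcal I$. Let $n_+$ count the nonzero ones. When $s_j>0$, we have $h(\hat u_j)=(1+s_j)\hat u_j-\varphi(s_j)$. When $s_j=0$, we have $u_j\le2\eta$. Consequently,
$$h(u_j)\le(1+2\eta+s_j)u_j-\varphi(s_j)+C\sqrt\beta\,1_{s_j>0}.$$

*Step 3: Integration.* Write $\zeta=\zeta^{\rm in}+\zeta^{\rm out}$, according to whether the rows lie in $\mathcal I$. Put $t_j=(1+\beta)p\kappa^2s_j/K$, and define
$$q_1=(1+C\eta)p\kappa^2\|\zeta^{\rm out}\|^2,\quad q_2=p\kappa^2\sum_js_j|\zeta_j^{\rm out}|^2,\quad q_3=\sum_jt_j\|(x_j')^{\rm out}\|^2.$$
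Typicality gives $q_3\le(1+\beta)K\sum_jt_j$. Thus the exponent in the lemma is at most
$$q_1+q_2-q_3+K\sum_jt_j-p\sum_j\varphi(s_j)+C\sqrt\beta\,pn_++\frac{Cp}{\eta}\|\zeta^{\rm in}\|^2.\tag{12}$$

Now drop all restrictions on $X'$ and condition on its rows in $\mathcal I$. Identify each $q_a$ with its matrix as a quadratic form in a standard Gaussian vector. We have
$$\operatorname{Cov}(\zeta)_{jk}=R_{jk}x_j^*x_k/K^2,\qquad\|\operatorname{Cov}\zeta^{\rm out}\|\le\|\operatorname{Cov}\zeta\|\le(1+\beta/\epsilon)L/K.$$
Hence $\|q_1\|\le1-\epsilon_1/2$. Also $q_2\preceq q_3$ by Cauchy–Schwarz, and $\|q_3\|\le\|R\|\max_jt_j\le C$. It follows that $q_1+q_2\preceq(1-c)(I+q_3)$. Since $\operatorname{tr}(q_1+q_2)\le Cpn/K$,
$$\mathbb Ee^{q_1+q_2-q_3}\le e^{Cpn/K}/\det(I+q_3).$$

Next, $\log\det(I+q_3)=(K-|\mathcal I|)\big(\sum_jt_j-\operatorname{tr}\varphi(Z(t))\big)$. By (11), and because $\varphi(as)\le a\varphi(s)$ for $0\le a\le1$,
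$$K\sum_jt_j-\log\det(I+q_3)\le o(pn_+)+(1+\beta)\kappa^2p\sum_j\varphi(s_j).$$
Each nonzero $s_j$ is at least $\eta$, and $\kappa<1$. For small $\beta$, the term $-p\sum_j\varphi(s_j)$ in (12) therefore absorbs both this quantity and $C\sqrt\beta\,pn_+$.

Only the last term of (12) remains. Typicality of $X$ gives $\|x_j^{\rm in}\|^2\le2\beta K$. By Schur's bound for entrywise products, $\|\operatorname{Cov}\zeta^{\rm in}\|\le2\beta\|R\|/K$. For $\beta\ll\eta$, this last quadratic form has norm at most $1/2$ and trace at most $Cpn/K$. Its exponential thus has mean at most $e^{Cpn/K}$. ∎

*Proof of Theorem 2.* Let $\pi$ be the law of $X$ conditioned on being $\beta$-typical. Replacing the fading law by $\pi$ changes the success probability by $o(1)$. Let $\Lambda_X$ be the $Q$-density of $(A,y)$ given $X$, and let $\Lambda=\int\Lambda_X\,d\pi$. Comparison with $Q$ gives $I(\Omega;\Psi,y)\le\mathbb E\log\Lambda$.

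Draw $X'$ from the posterior of $X$ given $(A,y)$. Its marginal law is $\pi$. Put
$$\chi(X,X')=CM\sum_j|b_jb_j'|,\qquad b_j=\kappa(\|x_j\|^2/K-1),$$
with $C$ as in Lemma 1(b). By Cauchy–Schwarz, $\mathbb E\chi\le CMJ/K$.

Apply Jensen's inequality first over the posterior, and then over the data given $X$:
$$\begin{aligned}\mathbb E\log\Lambda-\mathbb E\chi&\le\mathbb E\log\int\Lambda_{X'}e^{-\chi(X,X')}\,d\pi(X')\\&\le\mathbb E_X\log\int\mathbb E_Q[\Lambda_X\Lambda_{X'}]\,e^{-\chi(X,X')}\,d\pi(X').\end{aligned}$$
By Lemma 1(b) and Lemma 2 with $p=M^2$, the last expression is at most $\log4+CM^2J/K$. Therefore $I(\Omega;\Psi,y)\le\log4+CM^2J/K$, and (8) proves the theorem. ∎

### C. Unknown Phases: Full Gain Above the Threshold

**Theorem 3.** *Assume (3). In a free-running site network with $\lambda\ge1+\epsilon$, maximum likelihood decoding recovers $\Omega$ with probability tending to one whenever*
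$$J\ge CK^2\log N/(M^2L).$$

**Remark 3.** By Theorem 1(a), this order is optimal even if the phases are revealed.

We first show that one site can reliably distinguish its true columns from unrelated ones. We then show that any such test also separates supports that differ in only a few bands.

In this subsection, $R$ and $V$ denote the blocks of one site, and $A\in\mathbb C^{nM\times K}$ stacks its $A_j$. Let $P$ be the law of the site's data $(A,y)$, let $\Lambda=dP/dQ$, and let $P_0$ be the product of the marginals of $A$ and $y$.

We write $T_\rho f(z)=\mathbb Ef(\rho z+\sqrt{1-\rho^2}\,w)$, with $w$ standard Gaussian. This operator multiplies Hermite components of degree $q$ by $\rho^q$.

**Proposition 1.** *Under the assumptions of Theorem 3, there is a set $\mathcal T$ with*
$$P(\mathcal T^c)+P_0(\mathcal T)\le\tfrac12e^{-c\lambda n}.$$

**Lemma 3.** *Suppose that $P(\mathcal T^c)+P_0(\mathcal T)\le e^{-d}/2$ for some set $\mathcal T$ and $d>0$. If $S,S'$ are $K$-sets with $|S\setminus S'|=k$, then*
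$$\mathbb E_Q\sqrt{\Lambda(\Psi_S,y)\Lambda(\Psi_{S'},y)}\le\big(1+d/(4K)\big)^{-k}.\tag{13}$$

*Proof of Theorem 3.* Take $d=c\lambda n$. By (4), $d\le CK$. The sites are independent given $\Omega$, and at most $N^{2k}$ supports replace exactly $k$ of its bands. The Bhattacharyya bound and (13) show that the error probability is at most
$$\sum_{k\ge1}N^{2k}e^{-ckBd/K}.$$
This tends to zero if $Bn\ge CK\log N/\lambda$. ∎

*Proof of Lemma 3.* Put $f=\sqrt\Lambda$. Take norms over standard Gaussian $A$ with $y$ fixed, and let $\mathbb E_y$ refer to $Q$. Then $\|f\|_2^2$ is the density of $y$ under $P$, and
$$\|f\|_1\le\|f1_{\mathcal T^c}\|_2+\|f\|_2\|1_{\mathcal T}\|_2.$$
Hence $\mathbb E_y\|f\|_1^2\le e^{-d}$. The left side of (13) equals
$$Z_k=\mathbb E_y\big\|\mathbb E[f\mid\text{the first }K-k\text{ columns}]\big\|_2^2.$$
This settles $k=K$, so let $k<K$.

The fading law is unitarily invariant across the occupied bands. Thus $f(AU,y)=f(A,y)$ for every unitary $U$. Expand $f$ in complex Hermite polynomials of $A$ [18]. Invariance under scalar $U$ leaves only components $f_q$ of bidegree $(q,q)$.

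Fix the row indices in the coefficient tensor of $f_q$. What remains is an operator $G$ on $(\mathbb C^K)^{\otimes q}$ that commutes with every $U^{\otimes q}$. The conditional expectation replaces $G$ by $\Pi^{\otimes q}G\Pi^{\otimes q}$, where $\Pi$ projects onto the first $K-k$ coordinates. For Haar-distributed $U$,
$$\|\Pi^{\otimes q}G\Pi^{\otimes q}\|_F^2\le\operatorname{tr}(G^*G\,\Pi^{\otimes q})=\operatorname{tr}\big(G^*G\,\mathbb E(U\Pi U^*)^{\otimes q}\big).$$

By Schur–Weyl duality, the averaged projection is a scalar on the component indexed by each partition $\nu$ of $q$. That scalar is the ratio of Schur polynomials $s_\nu(1^{K-k})/s_\nu(1^K)$. It vanishes if $\nu$ has more than $K-k$ rows. Otherwise the hook-content formula [19] gives
$$\frac{s_\nu(1^{K-k})}{s_\nu(1^K)}=\prod_{(a,b)\in\nu}\frac{K-k+b-a}{K+b-a}\le\frac{(K-k)_q}{(K)_q}.$$
The inequality holds because the $m$th box in reading order has $b-a\le m-1$. The last ratio equals $\mathbb E\beta^q$ for $\beta\sim\operatorname{Beta}(K-k,k)$. Therefore
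$$Z_k\le\mathbb E_\beta\mathbb E_y\sum_q\beta^q\|f_q\|_2^2=\mathbb E_\beta\mathbb E_y\|T_{\beta^{1/4}}f\|_2^2.$$

Nelson's inequality $\|T_\rho f\|_2\le\|f\|_{1+\rho^2}$ [18], followed by interpolation, gives
$$\|T_{\beta^{1/4}}f\|_2\le\|f\|_1^\vartheta\|f\|_2^{1-\vartheta},\qquad\vartheta=\frac{1-\sqrt\beta}{1+\sqrt\beta}\ge\frac{1-\beta}4.$$
Hölder's inequality in $y$ now yields $Z_k\le\mathbb Ee^{-d(1-\beta)/4}$.

Finally, take an independent $Y\sim\operatorname{Gamma}(K)$. Then $Y(1-\beta)\sim\operatorname{Gamma}(k)$, and Jensen's inequality in $Y$ gives
$$Z_k\le\mathbb Ee^{-dY(1-\beta)/(4K)}=(1+d/(4K))^{-k}.\qquad∎$$

*Proof of Proposition 1.* Note that $n\ge L\ge K/M^2\ge K^{2\epsilon}$. Let $\lambda_0$ be a large constant, determined in Case 2.

**Case 1: $1+\epsilon\le\lambda\le\lambda_0$.** Here $n\le CK/M^2$. We use a likelihood computed at a reduced SNR. The reduction makes its second moment under $Q$ bounded, while leaving it sensitive to the true signal.

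Put $\kappa_1=\kappa\lambda^{-3/4}$ and $\kappa_2=\kappa\lambda^{-5/8}$. Choose $\beta$ small enough for Lemma 2 with $1-\epsilon_1=(1+\epsilon)^{-1/4}$. Define
$$\Lambda_a=\mathbb E_{X'}\Big[1\{X'\text{ is }\beta\text{-typical}\}\prod_j\ell_{\sqrt{\kappa_a/K}\,x'_j}\Big],\qquad a=1,2.$$
We will choose $\delta$ small, and then $t$ small. Set
$$m=nt^2,\qquad\gamma=\tfrac12\kappa^2(\lambda^{-3/4}-\lambda^{-1})\ge c,\qquad\mathcal E=\{\Lambda_1\ge e^{\gamma m}\}.$$
Let $f$ be the Euclidean distance from the data to $\mathcal E$.

*Step 1: Under $Q$, the data are far from $\mathcal E$.* Convexity gives
$$h(au)\le ah(u)\qquad(0\le a\le1).\tag{14}$$
Lemma 1(a), (14), and Lemma 2 with $p=M^2\lambda^{-5/4}$ show that $\mathbb E_Q\Lambda_2^2\le C$.

Acting on densities, $T_\rho$ changes a covariance $I+\Gamma$ into $I+\rho^2\Gamma$. Hence $\Lambda_1=T_\rho\Lambda_2$ with $\rho^4=\kappa_1/\kappa_2\le1-c$. A Gaussian change of mean and Cauchy–Schwarz give the Harnack inequality
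$$\Lambda_1(z)^2\le T_\rho(\Lambda_2^2)(z')\,e^{C_0\|z-z'\|^2},\qquad C_0=2\rho^2/(1-\rho^2).$$
Put $r^2=\gamma m/(9C_0)$. If $f(z')\le3r$, then $T_\rho(\Lambda_2^2)(z')\ge e^{\gamma m}$. By Markov's inequality,
$$Q(f\le3r)\le Ce^{-\gamma m}.\tag{15}$$

*Step 2: Shifting the trial signal towards the true one.* Call $X$ *good* if (6) holds with accuracy $t^2/\sqrt M$. This fails with probability at most $e^{-cn}$. Fix a good $X$, and let $P_X$ be the law of $(A,\hat y)$, whose density is $\prod_j\ell_{v_j}$.

Choose a Perron vector $\tau\ge0$ with $V\tau=L\tau$ and $M^2\|\tau\|^2=m$. By (4),
$$\tau_j\le L^{-1}\sum_k\tau_k\le t/(\epsilon M).$$
Define $s_j=L^{-1}\sum_kR_{jk}\tau_kx_k$ and $S=[s_1,\dots,s_n]$. Then
$$\|s_j\|\le Ct\sqrt K/M,\qquad x_j^*s_j/K=\tau_j+O(t^3/M).$$

Let $\mathcal A$ be the set of fading matrices $\tilde X$ such that:

- (6) holds with accuracy $\beta/2$;
- every entry has modulus at most $(\log K)/2$;
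- $|x_j^*\tilde x_j|$ and $|s_j^*\tilde x_j|$ are at most $t^2K/M$ for all $j$.

A fresh fading matrix lies in $\mathcal A$ with probability tending to one, because $K/M^2\ge K^{2\epsilon}$. For $\tilde X\in\mathcal A$, the matrix $\tilde X+S$ is $\beta$-typical. Indeed, its normalized Gram entries move by $O(t)$, and any entry exceeding $\log K$ has modulus at most $2|s_j(i)|$.

Substitute $X'=\tilde X+S$ in the definition of $\Lambda_1$. Each row is shifted by $R\operatorname{diag}(\tau/L)$ applied to the corresponding row of $X$. The Gaussian change of measure factor is therefore
$$\exp\Big(-L^{-1}\sum_j\tau_j\big(x_j^*s_j+2\operatorname{Re}x_j^*\tilde x_j\big)\Big).$$
Since $K\|\tau\|^2/L=\kappa^2m/\lambda$ and $K/M^2\le n$, restriction to $\mathcal A$ gives
$$\Lambda_1\ge e^{-(\kappa^2/\lambda+Ct)m}\,Y,\qquad Y=\mathbb E_{\tilde X}\Big[1_{\mathcal A}\prod_j\ell_{u_j}\Big],\tag{16}$$
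where $u_j=\sqrt{\kappa_1/K}\,(\tilde x_j+s_j)$.

*Step 3: Two moments of $Y$.* On $\mathcal A$, we have $v_j^*u_j=\sqrt{\kappa\kappa_1}\,\tau_j+O(t^2/M)$. Thus
$$M|v_j^*u_j|\le Ct,\qquad M^2\sum_j|v_j^*u_j|^2=(\kappa\kappa_1+O(t))m.$$
Lemma 1(a) gives
$$\mathbb E_{P_X}Y\ge\tfrac12e^{(\kappa\kappa_1-Ct)m}.\tag{17}$$

For two matrices $\tilde X,\tilde X'\in\mathcal A$, put $\zeta_j=\tilde x_j^*\tilde x'_j/K$. Then $u_j^*u_j'=\kappa_1\zeta_j+O(t^2/M)$, so
$$M^2h(|u_j^*u_j'|^2)\le(1+\delta)M^2h(\kappa_1^2|\zeta_j|^2)+Ct^4/\delta.$$
Apply Lemma 1(c) to each user. Then apply (14) and Lemma 2 with $p=(1+\delta)^2M^2\lambda^{-3/2}$. This is allowed because $(1+\delta)^2\lambda^{-1/2}\le\lambda^{-1/4}$ for small $\delta$. For $t$ small in terms of $\delta$, we obtain
$$\mathbb E_{P_X}Y^2\le C\exp\big(2(1+\delta)(\kappa\kappa_1+Ct)m+Ct^2m/\delta\big)\le Ce^{3\delta m}(\mathbb E_{P_X}Y)^2.$$
We have $\kappa\kappa_1-\kappa^2/\lambda=2\gamma$. The Paley–Zygmund inequality, (16) and (17) therefore give, for large $K$,
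$$P_X(\mathcal E)\ge e^{-4\delta m}.\tag{18}$$

*Step 4: Under the true law, the data are close to $\mathcal E$.* The set $\mathcal E$ is invariant under a phase rotation of each $y_j$. Hence (18) also holds conditionally on any $\theta$. Given $X$ and $\theta$, the normalized data are Gaussian with covariance at most $2I$.

Since $f=0$ on $\mathcal E$, (7) and (18) imply $\mathbb Ef\le\sqrt{8\delta m}$. Choose $\delta$ so that this is at most $r/2$; the choice does not depend on $t$. A second use of (7) gives
$$P_X(f>r)\le e^{-r^2/8}.\tag{19}$$

It remains to undo the normalization. Under both $P$ and $P_0$, we may write $y_j=\sigma_j\hat y_j$. Under $P_0$, the pair $(A,\hat y)$ has law $Q$. Outside probability $Ce^{-cn}$, the matrix $X$ is good and $\|\hat y\|^2\le2nM$. On that event, for small $t$,
$$\|y-\hat y\|^2\le2nt^4\le r^2.$$
By (15) and (19), the set $\mathcal T=\{f(A,y)\le2r\}$ has both errors at most $Ce^{-cn}$. This proves Case 1.

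**Case 2: $\lambda>\lambda_0$.** By (4), $M\ge\epsilon\lambda$, and each of $K$, $nM$ and $n^2M^2/K$ is at least $c\lambda n$. With $g_j$ as in (9), define the Hermitian form
$$\Phi(z)=\sum_{j\ne k}R_{kj}\bar z_jz_k\,g_k^*g_j.$$
Let $\Phi_{\max}$ be the maximum of $|\Phi(z)|$ over $\|z\|_\infty\le1$, and take $\mathcal T=\{\Phi_{\max}\ge\kappa\epsilon^2Mn^2/2\}$.

The polydisc has a $1/8$-net of size $e^{Cn}$ in the supremum norm. By polarization, $\Phi_{\max}$ is at most twice the maximum over this net. Under $P_0$, the $g_j$ are independent standard Gaussians. For fixed $z$, the quadratic form in $g$ has zero trace, operator norm at most $n$, and squared Frobenius norm at most $Kn^2$. Thus (5) gives $P_0(\mathcal T)\le2e^{Cn-c\lambda n}$, which suffices for large $\lambda_0$.

Under $P$, (9) lets us write $g_j=e^{\mathrm i\theta_j}(\omega_j+\alpha_j\hat x_j)$. Here $\hat x_j=x_j/\|x_j\|$, the $\omega_j$ are independent standard Gaussians, and
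$$\alpha_j=\|v_j\|\|\hat y_j\|-\big(1-\sqrt{1-\|v_j\|^2}\big)\hat x_j^*\omega_j.$$
Fix a small $\eta$, and take $\lambda_0$ large enough that $M\ge4/\eta^2$. By (5)–(7), the following hold outside probability $Ce^{-c\lambda n}$:

- (6) holds with accuracy $\eta$;
- $\|\alpha-\sqrt{\kappa M}\,\mathbf 1\|\le C\eta\sqrt{nM}$, using $\mathbb E(\|\hat y_j\|-\sqrt M)^2\le1$;
- the Gaussian vector $(\sum_{k\ne j}R_{kj}\omega_k^*\hat x_j)_j$, whose mean squared norm is at most $n^2$, has norm at most $\eta n\sqrt{nM}$;
- $|\sum_{j\ne k}R_{kj}\omega_k^*\omega_j|\le\eta Mn^2$.

Expanding $\Phi$ at $z_j=e^{\mathrm i\theta_j}$ now gives
$$\Phi(z)\ge\kappa M(\|R\|_F^2-n)-C\eta Mn^2.$$
Since $\|R\|_F^2\ge L^2\ge\epsilon^2n^2$ and $n\to\infty$, the event $\mathcal T$ occurs if $\eta$ is small enough. ∎

### D. The Computational Cost of Unknown Phases

The decoder of Theorem 3 searches over all supports. To examine whether this is avoidable, we consider the associated detection problem. Let $\mathbb P$ be the law of the whole network's data $(\Psi,y)$, with $\Omega$ random. Let $\mathbb P_0$ be the product of the marginals of $\Psi$ and $y$.

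**Theorem 4.** *Assume (3). Consider a free-running site network with $\lambda\ge1$, $N\ge K^{2+\epsilon}$, and*
$$J\le\frac{K^2}{4M^2}\log\frac N{K^2}.$$
*Let $f\in L^2(\mathbb P_0)$ be, for each $y$, a polynomial of degree at most $K^2/(nM^2)$ in the real and imaginary parts of $\Psi$. Then, uniformly in $f$,*
$$|\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb P_0}f|\le o(1)\sqrt{\operatorname{Var}_{\mathbb P_0}f}.$$

**Remark 4.** For bounded $\lambda$, this excludes degrees up to $cK$. Such a bound is standard evidence that nearly exponential time is needed [15]. It is not a lower bound for all algorithms.

*Proof.* Represent each site's fading matrix as $UX_0$, where $U$ is Haar unitary and $X_0$ is an independent fading matrix. Condition on all the $X_0$ under both laws. This fixes the $\sigma_j$.

Under $\mathbb P_0$, the pair $(\Psi,\hat y)$ then has law $Q$. Under $\mathbb P$, it has density $\mathbb E_{\Omega,U}\prod_j\ell_{v_j}$, with each $v_j$ embedded in $\mathbb C^N$. The component of degree zero in $\Psi$ is 1.

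Put $a=nM^2/K^2$ and $D=\lfloor1/(2a)\rfloor$. By Cauchy–Schwarz, it suffices to show that the projection of this density onto degrees at most $1/a$ has squared norm $1+o(1)$, uniformly in the $X_0$.

Applying $T_\rho$ to $\Psi$ alone sends $\ell_v$ to $\ell_{\rho v}$. By Lemma 1(a), the odd components vanish, and the component of degree $2q$ has squared norm equal to the coefficient of $z^q$ in
$$\mathbb E\prod_jF_M(z|v_j^*v_j'|^2).$$
Primes refer to an independent copy of the support and the unitaries.

Given $|\Omega\cap\Omega'|=k$, the sites are independent. The moments of uniform unit vectors give
$$\mathbb E|v_j^*v_j'|^{2q}\le q!\,(k)_q/(K)_q^2.$$
By Hölder's inequality, Lemma 1(a) and $nM^2\ge K$, the coefficient of $z^q$ for one site is at most
$$(nM^2)_q(k)_q/(K)_q^2\le a^q(k)_q.$$

Take $z=1/(1+2ak)$. Then $za(k+q)\le1/2$ for $q\le D$, so $\sum_{q=1}^D(za)^q(k)_q\le2ak$. The coefficients of the whole network through order $D$ therefore sum to at most
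$$z^{-D}(1+2ak)^B\le e^{k(1+2aB)}.$$

The variable $k$ is hypergeometric. Its exponential moments are bounded by those of the corresponding binomial [17], so $\mathbb Ee^{wk}\le\exp(K^2e^w/N)$. Since $2aB\le\frac12\log(N/K^2)$, the squared norm is at most $\exp(eK/\sqrt N)=1+o(1)$. ∎

## V. Performance Comparison

For a given site type, let $J^*$ be the least number of SUs, in whole sites, for which some decoder succeeds with probability at least $1/2$. By (4), the whole network has $\epsilon JL\le\|R\|_F^2\le JL$ and $\|R\|\le K/(\epsilon M)$. Under (3) and (4), Theorems 1–3 therefore give the following orders.

| Network | Order of $J^*$ | Achieved by |
|---|---|---|
| Locked | $K^2\log N/(M^2L)$ | Algorithm 1 with $W=R$ |
| Free-running, $\lambda\le1-\epsilon$ | $K^2\log N/M^2$ | Algorithm 1 with $W=I$ |
| Free-running, $\lambda\ge1+\epsilon$ | $K^2\log N/(M^2L)$ | Maximum likelihood |

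First, a locked network benefits from closeness gradually, whereas a free-running network benefits abruptly. Raising $\lambda$ from $1-\epsilon$ to $1+\epsilon$ divides $J^*$ by order $K/M^2$. For fixed hardware, the required number of SUs changes from $\Theta(K^2\log N)$ to $\Theta(K\log N)$.

Second, for the closeness model of [1] with a fixed correlation $\varrho>0$, the critical site size is asymptotically
$$n_{\rm crit}=\frac{K}{\kappa^2M^2\varrho^2}.$$
Doubling the number of hardware branches thus divides the critical size by four. Improving the SNR alone cannot reduce it below $K/(M^2\varrho^2)$.

## VI. Conclusions

We determined the order of the number of SUs needed in Gaussian site networks, under (3) and (4) and outside the window $|\lambda-1|<\epsilon$. With known phases, closeness saves a factor of order $L$ through a simple statistic. With unknown phases, the same saving appears at the threshold $\kappa^2M^2L=K$. For sufficiently sparse spectra, low-degree evidence indicates that obtaining it is computationally hard. The critical window, the leading constants in $J^*$, and extensions to binary mixers and unequal path losses remain open.
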